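# Zero Constraint Violation Without Strict Feasibility: Stochastic Optimization with Expectation Equality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic convex programs with expectation inequality constraints can be solved with optimality gap $O(T^{-1/2})$ and zero expected violation, by tightening the constraints. Equality constraints cannot be tightened, and the known methods for them guarantee a violation of order $T^{-1/2}$. We show that zero violation is nevertheless attainable. Our main tool turns any approximate solver into one whose output satisfies the constraints exactly in expectation. It calls the solver at most six times on average and uses no convexity. For convex programs with bounded constraint samples and regularity margin $\sigma$, it gives zero violation and gap $O(1/(\sigma\sqrt T))$ with $T$ oracle calls on average. If the number of calls may never exceed $T$, the same gap is attained with violation $\exp(-\Omega(\sigma^2T))$. If the samples have only $p\ge2$ moments, the violation is $O((\sigma T)^{1-p})$. Matching lower bounds show that all three rates are optimal.

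## I. Introduction

Let $\mathcal X\subset\mathbb R^m$ be convex and compact, with diameter at most $D$, and let $\theta$ have an unknown law. Write $F(x)=\mathbb E f(x,\theta)$ and $H(x)=\mathbb E h(x,\theta)\in\mathbb R^N$. We study

$$F^\star=\min_{x\in\mathcal X}F(x)\quad\text{s.t.}\quad H_i(x)\le0\ \ (i\le N_0),\qquad H_i(x)=0\ \ (N_0<i\le N).\tag{1}$$

The functions $f,h_1,\dots,h_{N_0}$ are convex in $x$, and the remaining $h_i$ are affine. An oracle call at $x$ draws a fresh $\theta$ and reveals $\nabla f(x,\theta)$, $h(x,\theta)$ and $\nabla h(x,\theta)$. Subgradients are allowed.

With $K=\mathbb R_-^{N_0}\times\{0\}^{N-N_0}$, the constraints read $H(x)\in K$. We write
$$|v|_K=\operatorname{dist}(v,K)=\max\{\langle u,v\rangle:u\in K^\circ,\ \|u\|\le1\},$$
where $K^\circ=\mathbb R_+^{N_0}\times\mathbb R^{N-N_0}$. This function is sublinear.

The *violation* of a random output $\hat x\in\mathcal X$ is $|\mathbb EH(\hat x)|_K$. Zero violation, the goal set by Akhtar, Bedi and Rajawat [1], means that the method has no systematic error in the constraints. Over $r$ independent uses, its accumulated constraint error is $O(\sqrt r)$ in mean. Any positive violation makes that error grow linearly in $r$.

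### A. Background

**Approximate feasibility.** For inequalities, several methods make both the gap and the violation $O(T^{-1/2})$ [2]–[4]. Wei, Yu and Neely [5] obtain the same rates with stochastic equalities, assuming bounded Lagrange multipliers. Sublinear cumulative violation without Slater's condition is studied further in [6].

**Tightening.** The algorithm CSOA of [1] replaces $H_i\le0$ by $H_i+\upsilon\le0$, with $\upsilon$ of order $T^{-1/2}$. The shift absorbs the error of the saddle point method, so the violation vanishes while the gap keeps its order. The device goes back to [7] and has since been used in constrained reinforcement learning [8].

Tightening works because a bound on the size of the error suffices when one side of the constraint is safe. An equality has no safe side, so the unknown error must be cancelled exactly. The difficulty already appears in the fairness example of [1], where a covariance is confined to $[-c,c]$. The Slater margin is then at most $c$, and the guarantee is lost as $c\to0$.

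Related questions arise in risk control. Stability arguments bound the expected gradient of a strongly convex risk at its empirical minimizer by $O(1/T)$ [9]. Exact identities are known for the quantile loss, using the test covariate [10].

**Exact sampling.** A Bernoulli factory converts coins of unknown bias into a coin whose bias is a prescribed function of theirs [11]–[14]. Factories have been used to obtain exact incentive compatibility [15]. The closest ones to our problem return a vertex of a known polytope whose mean equals an unknown vector of biases [16], [17]. This corresponds to $h(x,\theta)=x-\theta$, where the effect of changing $x$ is known, and [17] cancels a residual by a lottery over known points. In (1), the effect of every correction is itself unknown. Multilevel debiasing [18] uses signed combinations of solutions, which can leave $\mathcal X$.

| Method | Equalities | Gap | Violation | Oracle calls |
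|---|---|---|---|---|
| [2] | no | $O(T^{-1/2})$ | $O(T^{-1/2})$ | $T$ |
| CSOA [1] | no | $O(T^{-1/2})$ | zero | $T$ |
| [5] | yes | $O(T^{-1/2})$ | $O(T^{-1/2})$ | $T$ |
| Theorem 2(a), bounded $h$ | yes | $O(T^{-1/2})$ | **zero** | $T$ on average |
| Theorem 2(b), bounded $h$ | yes | $O(T^{-1/2})$ | $e^{-\Omega(T)}$ | $T$ |
| Corollary 1, second moments only | yes | $O(T^{-1/2})$ | $O(T^{-1})$ | $T$ on average |

*Table I. Guarantees for the returned point. The first three rows also control averages over the query points, which we do not claim to do.*

### B. Contributions

We replace the fixed shift of [1] by a random vector shift that records the constraint error still to be cancelled. The results are as follows.

- **Approximate feasibility implies exact feasibility** (Theorem 1). The reduction applies to any solver and to nonconvex constraints.
- **Zero violation at the optimal rate** (Theorems 2 and 4). Let $G$ and $S$ bound the root mean squares of the objective and constraint samples, as in Assumption 1, and let $M$ bound $\|h\|$. The expected number of calls needed for zero violation and gap $\varepsilon$ is
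$$\Theta\!\left(\frac{G^2D^2S^2}{\sigma^2\varepsilon^2}+\frac M\sigma\right).\tag{2}$$
There is no further dependence on $m$ or $N$.
- **The optimal violation under a hard budget** is $\sigma\exp(-\Theta(\sigma^2T))$, for normalized data and $T$ above a constant multiple of $\sigma^{-2}$. Up to logarithms in the exponent, this decay is attainable without knowing $\sigma$ (Theorem 3).
- **The hypotheses are needed** (Theorem 4). Zero violation is impossible with a hard budget, with unbounded samples, or with no lower bound on $\sigma$.

## II. Algorithm Development

The algorithm works in rounds. Each round solves a shifted problem, measures the error of the solution, and then either returns that solution or carries the error forward.

### A. The shifted problem

For $y\in\mathbb R^N$, let
$$F_y=\min\{F(x):x\in\mathcal X,\ H(x)-y\in K\}.$$
A *solver* is any randomized procedure that takes $y$ and returns a point $x\in\mathcal X$, using fresh samples. We call it **$\upsilon$-accurate** if
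$$\Pr\big(|H(x)-y|_K\le\upsilon/25\big)\ge9/10\qquad\text{whenever }\|y\|\le\upsilon .$$

For convex problems we use the stochastic saddle point method [19]. Let $\mathcal U=\{\lambda\in K^\circ:\|\lambda\|\le\Lambda\}$. Start from any $x^1\in\mathcal X$ and $\lambda^1=0$, and iterate

$$\begin{aligned}x^{j+1}&=\Pi_{\mathcal X}\big[x^j-\eta\big(\nabla f(x^j,\theta_j)+\nabla h(x^j,\theta_j)^\top\lambda^j\big)\big],\\ \lambda^{j+1}&=\Pi_{\mathcal U}\big[\lambda^j+\eta'\big(h(x^j,\theta_j)-y\big)\big].\end{aligned}\tag{3}$$

The output is the average $\bar x$ of $x^1,\dots,x^n$.

### B. Measuring the error

We need a measurement of $H(x)-y$ that has no bias and is small on every sample path. A sample mean is occasionally large, and clipping it creates bias. We therefore stop sampling when the running sum becomes large, and record the fraction of the sample that was used.

> **Audit$(x,y,\upsilon,n)$.** Form $U_j=\frac1n\sum_{i\le j}(h(x,\theta_i)-y)$ from fresh samples. Stop at the first index $\nu$ such that $|U_\nu|_K>2\upsilon/25$ or $\nu=n$. Return $t=\nu/n$ and $e=U_\nu-\Pi_K(U_\nu)$.

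Early stopping multiplies the mean of the sum by $\mathbb Et$. Accepting $x$ with probability proportional to $t$ multiplies its contribution to the output by the same factor.

### C. The Exact Feasibility Algorithm (EFA)

> **Algorithm 1 (EFA).**
> **Input:** radii $\upsilon_k$, sample sizes $n_k$, a solver for each round, and a last round $L\le\infty$.
> Set $z_1=0$. For $k=1,2,\dots$:
> 1. Set $y_k=-2z_k$ and $q_k=\frac12-\|z_k\|/\upsilon_k$.
> 2. Run the solver on $y_k$ to obtain $x_k$. If $k=L$, return $\hat x=x_k$.
> 3. Compute $(t_k,e_k)=\text{Audit}(x_k,y_k,\upsilon_k,n_k)$.
> 4. With probability $q_kt_k$, return $\hat x=x_k$.
> 5. Otherwise set $\displaystyle z_{k+1}=\frac{z_k+q_k(t_ky_k+e_k)}{1-q_kt_k}$.

The vector $z_k$ is the measured error of the earlier rounds, divided by the probability of continuing past them. The shift $y_k$ pushes against it.

The danger is that $z_k$ grows beyond what the solver can correct. Even a tiny probability of this would destroy exactness. For that reason $q_k$ is proportional to the distance from $z_k$ to the boundary of the permitted ball, in the spirit of proportional betting [20]. A bad round can use up only a fraction of this distance.

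## III. Convergence Analysis

All constants hidden in $O(\cdot)$ are absolute, and none has been optimized.

**Assumption 1** (Second moments). For all $x\in\mathcal X$ and $u\in\mathbb R^N$,
$$\mathbb E\|\nabla f(x,\theta)\|^2\le G^2,\qquad\mathbb E\|h(x,\theta)\|^2\le S^2,\qquad\mathbb E\|\nabla h(x,\theta)^\top u\|^2\le S^2\|u\|^2/D^2 .$$

**Assumption 2** (Bounded constraint samples). $\|h(x,\theta)\|\le M$.

**Assumption 3** (Regularity margin). For every $y$ with $\|y\|\le\sigma$, some $x\in\mathcal X$ has $H(x)-y\in K$.

Assumption 3 is a quantitative form of Robinson's condition [21]: the problem stays feasible under small shifts. When there are only inequalities, it follows from the Slater condition $H_i(\tilde x)\le-\sigma$ of [1]. Taking $y=(-\sigma,0,\dots,0)$ shows that $\sigma\le\min(S,M)$.

Put $C=2GD/\sigma$. The following standard error bound is proved in Appendix A.

**Lemma 1.** Under Assumptions 1 and 3, if $\|y\|\le\sigma/2$, then $F_y\le F(x)+C|H(x)-y|_K$ for all $x\in\mathcal X$. In particular, $F_y\le F^\star+C\|y\|$.

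### A. Exact feasibility of EFA

In this subsection $\mathcal X$ may be any measurable set, and $h$ any measurable function with $\mathbb E\|h\|^2\le S^2$ and $\|h\|\le M$. The parameters satisfy

$$0<\upsilon_1\le\upsilon_2\le\dots\le M,\qquad n_k\ge6250\,S^2/\upsilon_k^2+100\,M/\upsilon_k.\tag{4}$$

**Lemma 2.** Let $(\upsilon,n)$ satisfy (4). Fix $x$ and $y$ with $\|y\|\le\upsilon$. Then the audit has the following properties.

1. $\|e\|\le\upsilon/10$ on every sample path.
2. $\mathbb E[t(H(x)-y)-e]\in K$.
3. If $|H(x)-y|_K\le\upsilon/25$, then $\Pr(t=1)\ge9/10$.
4. $\mathbb E\|e\|\le|H(x)-y|_K+S/\sqrt n$.

**Proof.** Each increment of $U_j$ has norm at most $2M/n\le\upsilon/50$, and $|U_{\nu-1}|_K\le2\upsilon/25$. Hence $\|e\|=|U_\nu|_K\le\upsilon/10$.

Write $U_j=\frac jn(H(x)-y)+V_j$. Here $V_j$ is a martingale with mean zero and $\mathbb E\|V_n\|^2\le S^2/n$. Optional stopping gives $\mathbb EU_\nu=\mathbb E[t](H(x)-y)$. Since $U_\nu-e\in K$, and $K$ is closed and convex, part 2 follows.

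For every $j\le n$ we have $|U_j|_K\le|H(x)-y|_K+\|V_j\|$. Doob's inequality gives
$$\Pr\Big(\max_j\|V_j\|>\upsilon/25\Big)\le\frac{625S^2}{n\upsilon^2}\le\frac1{10},$$
which proves part 3. Part 4 follows from $\mathbb E\|V_\nu\|^2\le S^2/n$. ∎

The quantities computed by EFA do not depend on the coins in step 4. We may therefore generate all rounds first and toss the coins afterwards. Define
$$\pi_k=\prod_{j<k}(1-q_jt_j),\qquad w_k=\pi_kq_kt_k,\qquad R_k=\pi_kz_k,\qquad\Phi_k=\frac{\pi_k}{2q_k}.$$

The next lemma shows that the algorithm is well defined. It also shows that a completed audit always makes progress, either by lowering $\pi_k$ or by raising $q_k$.

**Lemma 3.** For any solver, $0<q_k\le\frac12$ and $\|y_k\|<\upsilon_k$ in every round. Moreover, $\Phi_{k+1}\le\frac54\Phi_k$ always, and $\Phi_{k+1}\le\frac57\Phi_k$ when $t_k=1$.

**Proof.** We have $q_1=\frac12$. Suppose that $q=q_k\in(0,\frac12]$, and write $t=t_k$ and $b=\|z_k\|/\upsilon_k=\frac12-q$. Then $\|y_k\|=2b\upsilon_k<\upsilon_k$, so Lemma 2 applies. Since $1-2qt\ge0$,
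$$\frac{\|z_{k+1}\|}{\upsilon_{k+1}}\le\frac{b(1-2qt)+q/10}{1-qt}=b-q\,\frac{bt-1/10}{1-qt}.$$
Consequently
$$q_{k+1}\ge q\left(1+\frac{bt-1/10}{1-qt}\right).\tag{5}$$

Because $1-qt\ge\frac12$, this gives $q_{k+1}\ge\frac45q>0$. That completes the induction and shows that $\Phi_{k+1}\le\frac54\Phi_k$.

If $t=1$, then (5) reads $q_{k+1}\ge q(\frac75-2q)/(1-q)$. Therefore
$$\frac{\Phi_{k+1}}{\Phi_k}\le\frac{(1-q)^2}{7/5-2q}\le\frac57,$$
where the last inequality is equivalent to $7q^2\le4q$. ∎

Let $\kappa$ be the round in which EFA returns, and let $\mathcal F_k$ be generated by the data of the rounds before $k$. The variables $\pi_k,q_k,y_k$ are $\mathcal F_k$-measurable. Given the data of all rounds, $\{\kappa\ge k\}$ has probability $\pi_k$. For $k<L$, the event $\{\kappa=k\}$ has probability $w_k$.

**Theorem 1.** Let the parameters satisfy (4).

(a) If the solver of round $j$ is $\upsilon_j$-accurate for every $j\le k$, then $\Pr(\kappa>k)\le(5/6)^k$.

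(b) If $L=\infty$ and all solvers are accurate, then $\mathbb E\kappa\le6$ and
$$\mathbb E\,H(\hat x)\in K .$$

(c) If $L<\infty$, then $|\mathbb EH(\hat x)|_K\le\mathbb E\big[\pi_L\big(\upsilon_L/2+|H(x_L)|_K\big)\big]$.

(d) In cases (b) and (c), $\mathbb E\|y_\kappa\|\le\sum_{k<L}\mathbb E[\pi_k\|e_k\|]$.

**Proof.** (a) We may assume $k<L$. In an accurate round $j$, Lemma 2 gives $\Pr(t_j=1\mid\mathcal F_j)\ge0.81\ge\frac45$. By Lemma 3,
$$\mathbb E[\Phi_{j+1}\mid\mathcal F_j]\le\Big(\frac45\cdot\frac57+\frac15\cdot\frac54\Big)\Phi_j\le\frac56\Phi_j .$$
Since $\Phi_1=1$ and $\pi_{k+1}\le\Phi_{k+1}$, we obtain $\Pr(\kappa>k)=\mathbb E\pi_{k+1}\le(5/6)^k$.

(b) Summing (a) gives $\mathbb E\kappa\le6$. Step 5 of the algorithm says that
$$R_{j+1}-R_j=\pi_jq_j(t_jy_j+e_j).\tag{6}$$
Hence
$$w_jH(x_j)-(R_{j+1}-R_j)=\pi_jq_j\big[t_j(H(x_j)-y_j)-e_j\big].$$
The factor $\pi_jq_j$ is nonnegative and is fixed before the audit. By part 2 of Lemma 2, the right side has its expectation in the cone $K$. Summing over $j<k$ and using $R_1=0$ gives
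$$\mathbb E\sum_{j<k}w_jH(x_j)-\mathbb ER_k\in K.\tag{7}$$

By Lemma 3, $\|R_k\|\le\pi_k\upsilon_k/2\le\pi_kM/2$, so $\mathbb ER_k\to0$. The first term in (7) equals $\mathbb E[H(\hat x)\mathbf 1\{\kappa<k\}]$, which tends to $\mathbb EH(\hat x)$. Since $K$ is closed, the claim follows.

(c) Inclusion (7) does not use accuracy. With $k=L$ it gives $\mathbb EH(\hat x)\in K+\mathbb E[R_L+\pi_LH(x_L)]$. Now use the sublinearity of $|\cdot|_K$.

(d) By (6), $R_{k+1}=(1-2q_kt_k)R_k+\pi_kq_ke_k$. Also $w_k\|y_k\|=2q_kt_k\|R_k\|$. Therefore
$$\|R_{k+1}\|+w_k\|y_k\|\le\|R_k\|+\tfrac12\pi_k\|e_k\| .$$
Sum over $k<L$ and take expectations. This proves the claim when $L=\infty$. When $L<\infty$, the last round contributes $\pi_L\|y_L\|=2\|R_L\|$, which is covered by doubling the summed inequality. ∎

EFA also inherits the other guarantees of its solver. Let $Z_k\ge0$ be computed from the data up to round $k$, with $\mathbb E[Z_k\mid\mathcal F_k]\le\zeta_k$. If the first $j\le\infty$ rounds are accurate, then
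$$\mathbb E\big[Z_\kappa\mathbf 1\{\kappa\le j\}\big]\le\sum_{k\le j}\mathbb E[\pi_kZ_k]\le\sum_{k\le j}(5/6)^{k-1}\zeta_k.\tag{8}$$
In particular, when all rounds use the same solver, a bound on any nonnegative loss that holds uniformly in the shift grows by a factor of at most six.

### B. Convergence rate of EFA

We return to the convex problem (1). Define the penalty function $P(x)=F(x)+\Lambda|H(x)-y|_K$. The next lemma is the usual saddle point estimate, and is proved in Appendix B.

**Lemma 4.** Let Assumption 1 hold, with $\Lambda\ge GD/S$ and $\|y\|\le S$. Take $\eta=D^2/(2\Lambda S\sqrt n)$ and $\eta'=\Lambda/(2S\sqrt n)$. Then the output of (3) satisfies
$$\mathbb EP(\bar x)-\min_{\mathcal X}P\le5\Lambda S/\sqrt n .$$
Suppose in addition that Assumption 3 holds, $\|y\|\le\sigma/2$ and $\Lambda\ge2C$. Then $\min_{\mathcal X} P=F_y$ and $\mathbb E|H(\bar x)-y|_K\le10S/\sqrt n$.

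**Theorem 2.** Let Assumptions 1–3 hold. Put $n_0=\lceil4\cdot10^7S^2/\sigma^2+200M/\sigma\rceil$, and let $T\ge24n_0$. Run EFA with
$$\upsilon_k=\sigma/2,\qquad n_k=n_0+\lfloor(4/5)^kT/16\rfloor,$$
using $n_k$ iterations of (3) with $\Lambda=2C$ in round $k$. Let $\tau$ be the number of oracle calls.

(a) If $L=\infty$, the violation is zero: $\mathbb EH(\hat x)\in K$. Also $\mathbb E\tau\le T$, and $\Pr(\tau>T/2+2kn_0)\le(5/6)^k$ for every $k\ge1$.

(b) If $L=\lfloor T/(4n_0)\rfloor$, then $\tau\le T$ always, and $|\mathbb EH(\hat x)|_K\le\sigma(5/6)^{T/(6n_0)}$.

In both cases,
$$\mathbb E|F(\hat x)-F^\star|=O\!\left(\frac{GDS}{\sigma\sqrt T}\right),\qquad\mathbb E|H(\hat x)|_K=O\!\left(\frac S{\sqrt T}\right).\tag{9}$$

The second bound in (9) shows that the zero mean does not come from large errors of opposite signs. An individual output is as close to feasible as is statistically possible, by Theorem 4(a).

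**Proof.** Write $\upsilon=\sigma/2$. Condition (4) holds. By Lemma 4,
$$\mathbb E\big[|H(x_k)-y_k|_K\,\big|\,\mathcal F_k\big]\le10S/\sqrt{n_k}\le\upsilon/300.\tag{10}$$
By Markov's inequality, this error is at most $\upsilon/30$ with probability at least $9/10$. Thus every solver is accurate.

The first $k$ rounds use at most $2\sum_{j\le k}n_j\le T/2+2kn_0$ calls. Part (a) now follows from Theorem 1, since $T/2+12n_0\le T$.

For part (b), Theorem 1(c) and (10) bound the violation by $2\upsilon\,\mathbb E\pi_L\le\sigma(5/6)^{L-1}$. Finally, $L-1\ge T/(4n_0)-2\ge T/(6n_0)$.

To prove (9), let $\psi(x)=F(x)-F^\star+2C|H(x)|_K$. Lemma 1 with $y=0$ gives
$$C|H(x)|_K\le\psi(x)\qquad\text{and}\qquad|F(x)-F^\star|\le\psi(x).$$
Let $W_k=F(x_k)+2C|H(x_k)-y_k|_K-F_{y_k}\ge0$. By Lemma 1, $\psi(x_k)\le W_k+3C\|y_k\|$. Lemmas 4 and 2 give
$$\mathbb E[W_k\mid\mathcal F_k]\le\frac{10CS}{\sqrt{n_k}},\qquad\mathbb E[\|e_k\|\mid\mathcal F_k]\le\frac{11S}{\sqrt{n_k}}.$$
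Applying (8) and Theorem 1(d),
$$\mathbb E\psi(\hat x)\le43\,CS\sum_{k\ge1}\frac{(5/6)^{k-1}}{\sqrt{n_k}}=O\!\left(\frac{CS}{\sqrt T}\right).$$
The last step uses $n_k\ge(4/5)^kT/16$ and $\frac56\sqrt{5/4}<1$. ∎

The range $M$ does not appear in (9), and it may be as large as a constant times $\sigma T$. This lets us treat unbounded samples, including the second-moment setting of [1].

**Corollary 1.** Let Assumptions 1 and 3 hold, and let $\mathbb E\|h(x,\theta)\|^p\le S_p^p$ for some $p\ge2$ and all $x$. For $T\ge2\cdot10^9S^2/\sigma^2$, there is an algorithm with $\mathbb E\tau\le T$ that satisfies (9) and
$$|\mathbb EH(\hat x)|_K\le S_p^p\,\big(10^4/(\sigma T)\big)^{p-1}.$$

**Proof.** Put $M=\sigma T/10^4$, so that $T\ge24n_0$. Run the algorithm of Theorem 2(a), but let the audits use $\tilde h=h\mathbf 1\{\|h\|\le M\}$. The solver still uses $h$.

Let $\tilde H=\mathbb E\tilde h$ and $\delta=\sup_x\|\tilde H(x)-H(x)\|$. Then $\delta\le S_p^pM^{1-p}$, and also $\delta\le S^2/M\le\min(\upsilon/150,\,S/\sqrt T)$. Since $\frac1{30}+\frac1{150}=\frac1{25}$, the solver is accurate for $\tilde H$.

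Theorem 1 needs no convexity, so $\mathbb E\tilde H(\hat x)\in K$ and the violation is at most $\delta$. In the proof of (9), the bound on $\mathbb E[\|e_k\|\mid\mathcal F_k]$ increases by $\delta$. This adds at most $18C\delta$ to $\mathbb E\psi(\hat x)$. ∎

If $\sigma$ is unknown, we let the radii increase. The early rounds are then accurate for almost any margin. By the time the radius exceeds the true margin, the algorithm has almost certainly stopped.

**Theorem 3.** Let Assumptions 1 and 2 hold with $S=M$. Let $T\ge2$ and $\ell=\lceil\log_2T\rceil$. There is an algorithm that makes at most $T$ calls and is not given $\sigma$, such that for every $\sigma$ satisfying Assumption 3,
$$\mathbb EF(\hat x)-F^\star=O\!\left(\frac{GDM\ell^{3/2}}{\sigma\sqrt T}\right),\qquad|\mathbb EH(\hat x)|_K\le2M\exp\!\left(-\frac{c\,\sigma^2T}{M^2\ell^3}\right).$$
Here $c>0$ is an absolute constant.

The proof is in Appendix C.

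**Remark 1** (Projection-free version). EFA accesses $\mathcal X$ only through its solver. Suppose that convexity, Assumption 1 and the oracle extend to a ball of radius $D$ centered in $\mathcal X$. The splitting of Asgari and Neely [22] then replaces each projection onto $\mathcal X$ by one linear optimization. Theorem 2 remains valid with three times as many calls. Appendix B gives the details.

### C. Lower bounds

All instances below have one equality constraint and $G,D,S\le4$. Except in part (c), they also have $M\le4$. The algorithm may be randomized and may observe $\theta$ itself.

**Theorem 4.** Let $\sigma\le1/4$ and $T\ge\sigma^{-2}$. The instances in (a)–(c) have margin $\sigma$.

(a) If $\mathbb E\tau\le T$ on all instances, then on some instance
$$\mathbb EF(\hat x)-F^\star+\frac{|\mathbb EH(\hat x)|}\sigma\ge\frac1{5\sigma\sqrt T}.$$
On some instance, also, $\mathbb E|H(\hat x)|\ge1/(5\sqrt T)$.

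(b) If $\tau\le T$ always, then $|\mathbb EH(\hat x)|\ge\sigma e^{-O(\sigma^2T)}$ on some instance. Any algorithm with zero violation on all instances has $\Pr(\tau>T)\ge e^{-O(\sigma^2T)}$ on some instance.

(c) Let $p\ge2$. There are two instances with $|h|\le8\sigma T+1$ and $\mathbb E|h|^p\le2^p$ such that any algorithm with $\mathbb E\tau\le T$ has violation at least $\frac14(8\sigma T)^{1-p}$ on one of them.

(d) No algorithm that stops almost surely has zero violation on all instances with a positive margin.

The proof is in Appendix D.

After rescaling $x$, $f$ and $h$, parts (a) and (c) match the two terms supplied by Theorem 2(a). This proves (2) when $M\ge S$ and both $\sigma/S$ and $\varepsilon/(GD)$ are below an absolute constant. Part (b) matches Theorem 2(b) and the tail bound in Theorem 2(a), when $M$ and $S$ are comparable. Part (c) also matches Corollary 1 for each fixed $p$.

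## IV. Applications

### A. Fairness-constrained classification

Consider the model of [23], which is used in [1]. Features satisfy $\|\xi\|\le1$, the sensitive attribute is $s\in\{0,1\}$, and the logistic risk is minimized over $\|x\|\le\rho$. The constraint is $|\langle a,x\rangle|\le c$, where $a=\operatorname{Cov}(s,\xi)$ and $0\le c\le\rho$.

Introduce a variable $r\in[-c,c]$. From two independent examples, form
$$h=\tfrac12(s-s')\langle\xi-\xi',x\rangle-r .$$
The constraint becomes $\mathbb Eh=0$, with margin $\rho\|a\|+c$. Here $G=1$, and $D,S,M$ are $O(\rho)$.

Suppose that a lower bound $\|a\|\ge a_0>0$ is known, and that $T$ exceeds a constant multiple of $a_0^{-2}$. Theorem 2(a) gives $|\mathbb E\langle a,\hat x\rangle|\le c$ and excess risk $O(\rho/(a_0\sqrt T))$. This holds uniformly in $c$, including $c=0$. The bound of [1] grows at least like $1/c$.

### B. Exactly unbiased estimating equations

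Theorem 1 also handles nonlinear equalities. Let $Q(x)=\mathbb E\,g(x,\theta)$ be $\mu$-strongly convex on $\mathcal X$, with $\beta$-Lipschitz gradient and $\|\nabla g\|\le M$. Suppose that $\mathcal X$ contains the ball of radius $\rho$ around the minimizer $x^\circ$. Take $h=\nabla g$ and $K=\{0\}$.

Set $\upsilon^2=10^5\beta^2M^2/(\mu^2n)$, with $n$ large enough that $\upsilon<\min(\mu\rho,M)$. For $\|y\|\le\upsilon$, the minimizer $x_y$ of $Q-\langle y,\cdot\rangle$ lies within $\upsilon/\mu$ of $x^\circ$. It is therefore interior, and $\nabla Q(x_y)=y$.

Projected SGD with steps $1/(\mu j)$ and gradients bounded by $2M$ satisfies $\mathbb E\|x^n-x_y\|^2\le16M^2/(\mu^2n)$ [24, Lemma 1]. By Chebyshev's inequality it is a $\upsilon$-accurate solver. Condition (4) holds with $S=M$ and $n_k=n$. Theorem 1 and (8) now give, from at most $12n$ samples on average,
$$\mathbb E\,\nabla Q(\hat x)=0,\qquad\mathbb E\|\hat x-x^\circ\|^2=O\!\left(\frac{\beta^2M^2}{\mu^4n}\right).$$

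For example, take a logistic regression that meets these conditions and includes group indicators among its features. The identity says that, averaged over training, the predictions are exactly unbiased on every group, even when the groups overlap. The stability bounds of [9] allow an error of order $1/n$.

## V. Conclusion

Zero expected violation does not require a strictly feasible point. With bounded samples, it is enough that slightly shifted problems can be solved approximately, and the optimal $T^{-1/2}$ gap is preserved. The cost is a random number of oracle calls with an exponential tail, and that tail cannot be improved beyond the constant in its exponent. Two questions remain open: whether the logarithms in Theorem 3 can be removed, and whether the same exponential bound holds for the violation summed over all query points.

## Appendix A. Proof of Lemma 1

Let $v=H(x)-y-\Pi_K(H(x)-y)$ and $r=\|v\|$. We may assume $r>0$. By Assumption 3, some $x'\in\mathcal X$ satisfies $H(x')-y+\frac\sigma{2r}v\in K$.

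Put $\alpha=r/(r+\sigma/2)$ and $x''=(1-\alpha)x+\alpha x'$. Since $(1-\alpha)v=\alpha\frac\sigma{2r}v$, convexity gives $H(x'')-y\in K$. The function $F$ is $G$-Lipschitz, so
$$F_y\le F(x'')\le F(x)+\alpha GD\le F(x)+Cr .$$
For the last claim, take $x$ to be optimal for (1). ∎

## Appendix B. Proofs of Lemma 4 and Remark 1

Put $\Gamma=2\Lambda S/D\ge G+\Lambda S/D$, and let $x$ minimize $P$ over $\mathcal X$. The primal direction $d^j$ in (3) has $\mathbb E\|d^j\|^2\le\Gamma^2$. Expanding $\|x^{j+1}-x\|^2$ and telescoping gives
$$\mathbb E\sum_j\langle d^j,x^j-x\rangle\le\frac{D^2}{2\eta}+\frac{\eta n\Gamma^2}2=2\Lambda S\sqrt n .$$
By convexity and $\langle\lambda^j,H(x)-y\rangle\le\Lambda|H(x)-y|_K$,
$$\mathbb E\sum_j\big[F(x^j)+\langle\lambda^j,H(x^j)-y\rangle\big]\le nP(x)+2\Lambda S\sqrt n.\tag{11}$$

Write $h^j=h(x^j,\theta_j)$. The same expansion for the dual gives, on every path and for all $\lambda\in\mathcal U$,
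$$\sum_j\langle\lambda-\lambda^j,h^j-y\rangle\le\frac{\Lambda^2}{2\eta'}+\frac{\eta'}2\sum_j\|h^j-y\|^2 .$$
Maximize over $\lambda$ and take expectations. We have $\mathbb E\|h^j-y\|^2\le4S^2$ and $\mathbb E\|\sum_j(h^j-H(x^j))\|\le S\sqrt n$. Hence
$$\Lambda\,\mathbb E\Big|\sum_j(H(x^j)-y)\Big|_K\le\mathbb E\sum_j\langle\lambda^j,H(x^j)-y\rangle+3\Lambda S\sqrt n.\tag{12}$$
Add (11) and (12), and use the convexity of $F$ and of $\langle u,H\rangle$ for $u\in K^\circ$. This proves the first claim.

Under the additional hypotheses, Lemma 1 gives $P-F_y\ge\frac\Lambda2|H-y|_K$ on $\mathcal X$. Also $P=F_y$ at a solution of the shifted problem. The remaining claims follow. ∎

For Remark 1, project the primal iterates onto the ball instead of $\mathcal X$, start at its center, and halve $\eta$. Add a vector $\omega^j$ to the direction $d^j$. It is defined by $\omega^1=0$ and
$$s^j\in\arg\max_{s\in\mathcal X}\langle\omega^j,s\rangle,\qquad\omega^{j+1}=\Pi_{\|\omega\|\le\Gamma}\Big[\omega^j+\frac\Gamma{2D\sqrt n}(x^j-s^j)\Big].$$
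Return the average $\bar s\in\mathcal X$.

Since $\langle\omega^j,x^j-x\rangle\ge\langle\omega^j,x^j-s^j\rangle$, the left side of (11) gains the term $\mathbb E\sum_j\langle\omega^j,x^j-s^j\rangle$. Its error term becomes $4\Lambda S\sqrt n$. Telescoping for $\omega$, with $\|x^j-s^j\|\le2D$, gives
$$n\Gamma\|\bar x-\bar s\|\le\sum_j\langle\omega^j,x^j-s^j\rangle+4\Lambda S\sqrt n .$$
The function $P$ is $\Gamma$-Lipschitz on the ball. Adding (12) therefore yields $\mathbb EP(\bar s)-\min_{\mathcal X}P\le11\Lambda S/\sqrt n$. So $5n$ iterations recover Lemma 4, and round $k$ costs at most $6n_k$ calls instead of $2n_k$. ∎

## Appendix C. Proof of Theorem 3

Put $c_0=10^9$, and choose
$$\upsilon_1^2=\frac{4c_0\ell^3M^2}T,\qquad\upsilon_k=\upsilon_1\sqrt k,\qquad n_k=\Big\lceil\frac{c_0M^2}{\upsilon_k^2}\Big\rceil,\qquad L=\Big\lfloor\frac{M^2}{\upsilon_1^2}\Big\rfloor .$$
If $L=0$, any output satisfies the claims, so assume $L\ge1$. Condition (4) holds for $k\le L$.

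*The solver.* In a round with parameters $(\upsilon,n)$, try $\Lambda_i=2^iGD/M$ for $i=1,\dots,\ell$. In trial $i$, run (3) for $n$ steps, and average $\ell n$ fresh values of $h$ at its output. Call this average $\bar h$. Return the candidate if $|\bar h-y|_K\le\upsilon/50$, or if $i=\ell$.

With its audit, a round costs at most $2\ell^2n_k\le T/(k\ell)$ calls. The total is at most $T(1+\ln L)/\ell\le T$.

*Accuracy.* Suppose that $\upsilon\le\sigma/2$. Let $i^*$ be the first index with $\Lambda_{i^*}\ge2C$. Since $4\le4M/\sigma\le\sqrt T$, we have $i^*\le\ell$ and $\Lambda_{i^*}\le4C$.

By Lemma 4 and Markov's inequality, a candidate with $i\ge i^*$ has $|H-y|_K\le\upsilon/100$ with probability at least $19/20$. By Chebyshev's inequality, each average $\bar h$ is within $\upsilon/100$ of its mean, except with probability $1/(20\ell)$.

Thus, with probability at least $9/10$, the search stops by trial $i^*$ and returns a point with error at most $3\upsilon/100$. The solver is therefore accurate. Also, each trial $i\ge i^*$ that is reached ends the search with probability at least $9/10$.

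*The gap.* For each candidate, $(F-F_y)_+\le P-\min P$. By Lemma 4, the returned point satisfies
$$\mathbb E(F-F_y)_+\le\sum_i\Pr(\text{trial }i\text{ is reached})\frac{5\Lambda_iM}{\sqrt n}\le\frac{5M}{\sqrt n}\cdot\frac94\Lambda_{i^*}\le C\upsilon .$$
With Lemma 1, this gives $\mathbb E(F-F^\star)_+\le2C\upsilon$.

These conclusions apply to the first $k^*=\lfloor\sigma^2/(4\upsilon_1^2)\rfloor<L$ rounds. In later rounds, $F-F^\star\le GD\le C\upsilon_1\sqrt{k^*+1}$. By (8) and Theorem 1(a),
$$\mathbb EF(\hat x)-F^\star\le2C\upsilon_1\sum_{k\ge1}(5/6)^{k-1}\sqrt k=O(C\upsilon_1).$$

*The violation.* By Theorem 1(c), it is at most $\frac32M(5/6)^{k^*}\le2M(5/6)^{\sigma^2/(4\upsilon_1^2)}$. ∎

## Appendix D. Proof of Theorem 4

**(a)** Let $\theta\in\{-1,1\}$ have mean $\pm\mu$, where $\mu=(6T)^{-1/2}\le\sigma$. The relative entropy per sample is at most $3\mu^2$. By Wald's identity, that of the stopped experiment is at most $1/2$. By Pinsker's inequality, the two output laws are within $1/2$ in total variation.

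Take $x=(u,v)\in[-1,1]^2$, $f=-u$ and $h=\sigma u-\theta v$. Then $F^\star=-\mu/\sigma$, and
$$F(x)-F^\star+H(x)/\sigma=(\mu/\sigma)(1\mp v).$$
The two means of $\hat v$ differ by at most $1$. The two expectations of the right side therefore sum to at least $\mu/\sigma$, which proves the first claim.

For the second claim, take $h=x-\theta$ on $[-1,1]$. Since $|x-\mu|+|x+\mu|\ge2\mu$, the two values of $\mathbb E|H(\hat x)|$ sum to at least $\mu$.

**(b)** Take $\mathcal X=[-1,1]$, $f=0$ and $h=\theta x-\sigma$, where $\theta\in\{-1,1\}$ has mean $a\in[2\sigma,4\sigma]$. We may assume that $T$ is an integer. The mean output is a polynomial,
$$\phi(a)=\sum_{\omega\in\{-1,1\}^T}c_\omega\prod_{j\le T}\frac{1+a\omega_j}2,\qquad|c_\omega|\le1 .$$
For complex $a$,
$$|\phi(a)|\le\Big(\frac{|1+a|+|1-a|}2\Big)^T\le(1+|a|^2)^{T/2}\le e^{T|a|^2/2}.$$

Let $g(\zeta)=\zeta\phi(\sigma\zeta)-1$. Then $\mathbb EH(\hat x)=\sigma g(a/\sigma)$ and $g(0)=-1$. On the circle $|\zeta|=48$, we have $|g|\le B:=49e^{1152\sigma^2T}$.

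Let $\epsilon=\max_{[2,4]}|g|$, and let $g_d$ be the Taylor polynomial of $g$ of degree $d$ at $0$. Cauchy's estimates give $|g-g_d|\le12^{-d}B/11$ on $[2,4]$. The extremal property of Chebyshev polynomials gives $|g_d(0)|\le(3+2\sqrt2)^d\max_{[2,4]}|g_d|$. Hence
$$1\le6^d\epsilon+2^{-d}B/11 .$$
For $d=\lceil4+1700\sigma^2T\rceil$, the last term is at most $1/2$. So $\epsilon\ge6^{-d}/2=e^{-O(\sigma^2T)}$.

Now take an algorithm with zero violation, and make it return $0$ if it has not stopped after $T$ calls. Its violation becomes at most $4\sigma\Pr(\tau>T)$. This proves the second claim.

**(c)** Take $h=2\sigma x-\theta$ on $[-1,1]$, and put $B=8\sigma T$. In the first instance, $\theta=0$. In the second, $\theta=B$ with probability $B^{-p}$, and $\theta=0$ otherwise. Both have margin $\sigma$, since $B^{1-p}\le\sigma$.

Couple the two runs with the same internal randomness. They differ with probability at most $B^{-p}T$, so their mean outputs differ by at most $2B^{-p}T$. The two values of $\mathbb EH(\hat x)$ therefore differ by at least
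$$B^{1-p}-4\sigma TB^{-p}=B^{1-p}/2 .$$

**(d)** This is the boundary obstruction of [11]. Take $h=x-\theta$ on $[0,1]$, where $\theta\in\{-1,1\}$ has mean $a\in(0,\frac12]$. The margin is $a$.

Sum over the finite sample strings $\omega$ after which the algorithm may stop. This gives $\mathbb E\hat x=\sum_\omega c_\omega\Pr_a(\omega)$, where the coefficients $c_\omega\ge0$ do not depend on $a$. Zero violation means $\mathbb E\hat x=a$, so some $c_\omega$ is positive. Then $a\ge c_\omega4^{-|\omega|}$ for every $a\in(0,\frac12]$, which is impossible. ∎
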